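\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{Minimax Estimation of Unknown Manifolds from\\ Incomplete Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how fast an unknown $d$-dimensional manifold $M\subset\RR^D$ can be learned when no sample is ever seen in full. Each of $n$ samples is observed through one of $G$ known linear operators with $m$ rows. Earlier work gives conditions under which infinitely many such observations determine $M$. We construct an estimate from finitely many, for manifolds of class $C^\beta$ that may intersect themselves arbitrarily. With a number of Gaussian operators proportional to $D/m$, its Hausdorff error is $(D/(nm))^{\beta/d}$, up to logarithmic factors, for every $m\ge d+1$. No choice of operators or estimator does better. The total number of scalar measurements needed is therefore the same as with complete samples, up to logarithms. For fixed $D$, a finite family of operators attaining the exact complete-data rate $(\log n/n)^{\beta/d}$ exists if and only if $m\ge d+1$. For embedded manifolds we obtain that rate under the known identifiability condition $G(m-d)>D$. We also obtain it for nonlinear matrix completion, with a generic manifold, $D\ge d+3$, and $d+1$ observed coordinates per sample.
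\end{abstract}

\section{Introduction}

Many methods for inverse problems rest on the hypothesis that the signals of interest lie on a set of low dimension, and they learn that set from examples. In medical and astronomical imaging, however, complete examples may not exist, because the instrument records only a few linear functionals of each signal. Tables in which every row has missing entries present the same difficulty. The signal model must then be learned from the incomplete measurements themselves \cite{ambientgan,tcd22,tcd23,ambientdiff}.

In this paper the observations are governed by the equation
\begin{equation}\label{eq:model}
Y_i=A_{g_i}X_i,\qquad 1\le i\le n .
\end{equation}
The signals $X_i$ are independent draws from an unknown distribution $\mu$ on an unknown $d$-dimensional manifold $M\subset\RR^D$. The operators $A_1,\dots,A_G\in\RR^{m\times D}$ are known. The indices $g_i$ are independent, uniform on $\{1,\dots,G\}$, and independent of the signals. The task is to estimate $M$ from the pairs $(g_i,Y_i)$. We ask how small $m$ can be, and how much accuracy is lost in comparison with observing the $X_i$.

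\begin{example}\label{ex:cs}
In blind compressed sensing \cite{blindcs}, each signal is measured once by one of several sensing matrices, and the signal model is not known in advance. The matrices are commonly taken to be random or generic. The model is often a union of pieces that cross one another, as the unit spheres of a union of subspaces do.
\end{example}

\begin{example}\label{ex:mc}
In nonlinear matrix completion \cite{ebn,ongie}, the columns of a $D\times n$ matrix lie on $M$, and each $A_g$ selects $m$ coordinates. Since $M$ is curved, the matrix can have rank $D$ even when $d=1$. Low-rank methods then do not apply.
\end{example}

Three features make the problem difficult. No signal is seen through two operators, so there are no correspondences between the views. When $m\le 2d$, the image $A_gM$ can have self-intersections and singular points even if $M$ has none, so the usual manifold estimators cannot be applied to it. Finally, even when the exact images determine $M$, it does not follow that small errors in the images cause comparably small errors in $M$.

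\subsection{Related Research}

Two lines of work bear on the problem. We discuss them in turn.

\subsubsection{Learning from Incomplete Measurements}

The closest work is that of Tachella, Chen and Davies \cite{tcd22,tcd23}, who study model \eqref{eq:model} through the set
\begin{equation}\label{eq:inferred}
\bigcap_{g=1}^G A_g^{-1}(A_gM).
\end{equation}
They prove that if $M$ has box-counting dimension $d$ and $G(m-d)>D$, then this set equals $M$ for almost every choice of operators. Their theorem takes the exact images $A_gM$ as given, so it yields no rate of convergence. It also does not cover coordinate masks, which form a null set of operators. Our estimate is an empirical version of \eqref{eq:inferred}.

References \cite{ambientgan,ambientdiff} give conditions under which the law of the measurements determines the law of the signals. Bounds on the number of incomplete samples are available for parametric models, such as unions of subspaces \cite{ebn,pn} and algebraic varieties \cite{ongie}. In particular, \cite{pn} shows that $d+1$ entries per column suffice for generic unions of $d$-dimensional subspaces. Reference \cite{levin} treats the different problem of filling holes in a sampled manifold. To our knowledge, no minimax rate has been established for learning a general smooth manifold in model \eqref{eq:model}.

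\subsubsection{Estimation of Manifolds from Complete Samples}

For embedded $C^2$ manifolds with reach bounded below, the minimax Hausdorff rate is $(\log n/n)^{2/d}$ \cite{genovese,kimzhou}. Aamari and Levrard \cite{al} obtain $(\log n/n)^{\beta/d}$ for $C^\beta$ manifolds by fitting local polynomials, again under a reach condition. Aamari and Berenfeld \cite{ab} remove that condition for $\beta=2$. They recover mixtures of immersed manifolds, even of different dimensions, by detecting thin slabs that contain many samples. Minimax clustering of several manifolds is studied in \cite{chenli}.

Our test combines the polynomial patches of \cite{al} with the detection viewpoint of \cite{ab}. Its analysis uses the norming set argument behind the many zeros theorems of scattered data approximation \cite{jsw,nww,fw}. The dimension counts in Section \ref{sec:examples} follow the method of \cite{syc}, which is also used in \cite{tcd23}. For a \emph{known} set, random projections are studied in \cite{bw}, and \cite{bgs} shows that $d+1$ generic measurements identify almost every point.

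\subsection{Overview of New Results}

We accept a point $x$ if, for every $g$, some small polynomial patch centered at $A_gx$ passes close to the data throughout its parameter domain. The patch is allowed to be singular, so every point of $M$ is accepted. To reject other points, we show that each of them is seen clearly by at least one operator. In that view, each nearby sheet of $A_gM$ has an approximate polynomial equation. We pull the equation back to the parameter domain of the patch and apply a many zeros inequality there. This leads to three contributions.

\smallskip
\noindent\underline{(1) \it The Minimax Rate:} For every $d+1\le m\le D$, the optimal error is $(D/(nm))^{\beta/d}$ up to powers of $\log n$, with constants independent of $D$ and $m$ (Theorems \ref{th:gauss} and \ref{th:lower}). Accuracy $\delta$ thus costs about $D\delta^{-d/\beta}$ scalar measurements in total, whether each sample supplies $d+1$ of them or all $D$. No reach or transversality is assumed. For $\beta\ge3$, this last feature appears to be new even with complete samples.

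\smallskip
\noindent\underline{(2) \it The Measurement Thresholds:} For fixed $D$, one finite family of operators with $d+1$ rows attains the exact minimax rate $(\log n/n)^{\beta/d}$ over the whole class (Theorem \ref{th:fixed}). For a given embedded manifold, almost every family with $G(m-d)>D$ attains it (Theorem \ref{th:generic}). If $G(m-d)<D-d$, and in particular if $m\le d$, the rate is polynomially slower (Theorem \ref{th:lower}).

\smallskip
\noindent\underline{(3) \it Nonlinear Matrix Completion:} If $D\ge d+3$, a generic manifold is identifiable from $d+1$ coordinates per sample, and it is learned at the complete-data rate (Theorem \ref{th:mask}). The missing entries of almost every point are recovered at that rate too (Corollary \ref{cor:rec}).

\section{Background Theory}

\subsection{Symbols and Nomenclature}

We fix integers $d\ge1$, $\beta\ge2$, $K\ge1$ and a number $b\ge1$, and assume $D>d$ and $n\ge2$. Unless stated otherwise, the positive constants $c,C,C_0,C_1,\dots$ depend only on $(d,\beta,K,b)$, and $c,C$ may change from line to line. In particular they do not depend on $D$, $m$ or $G$. We write $|\cdot|$ for the Euclidean norm, Lebesgue measure or cardinality, $\|\cdot\|$ for the operator norm, and $d_H$ for the Hausdorff distance. The closed unit ball of $\RR^D$ is $\Omega$, and $U_r$ is the closed ball of radius $r$ about the origin of $\RR^d$. A \emph{Gaussian operator} is an $m\times D$ matrix with independent $N(0,1/m)$ entries. The published results that we use are collected in the Appendix.

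\subsection{Immersed Manifolds and Fill Distance}

The class $\MM$ consists of the pairs $(M,\mu)$ for which there are $C^\beta$ charts $\phi_1,\dots,\phi_K:U_3\to\Omega$ with the following properties.
\begin{itemize}
\item[(M1)] $M=\bigcup_k\phi_k(U_1)=\bigcup_k\phi_k(U_3)$.
\item[(M2)] All partial derivatives of $\phi_k$ of orders $1$ to $\beta$ have norm at most $b$, and $|\phi_k(s)-\phi_k(t)|\ge|s-t|/b$.
\item[(M3)] $\mu$ is a probability measure on $M$, and $\mu(\phi_k(E))\ge|E|/b$ for all Borel sets $E\subset U_3$.
\end{itemize}
Every finite union of closed immersed $d$-dimensional $C^\beta$ manifolds in $\Omega$, with a density bounded below, belongs to such a class. Different charts may cross, touch or overlap in any way.

We say that the sample has \emph{fill distance at most $h$} if, for all $g$, $k$ and $t\in U_2$, some $i$ satisfies $g_i=g$ and $X_i=\phi_k(t')$ with $|t'-t|\le h$. For $h\le1$, cover $U_2$ by $Ch^{-d}$ balls of radius $h/2$ centered in $U_2$. By (M3) and a union bound, the fill distance exceeds $h$ with probability at most $CGh^{-d}\exp(-cnh^d/G)$. Hence, for a suitable $C$, it is at most
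\begin{equation}\label{eq:fill}
h_n:=\left(\frac{CG\log n}{n}\right)^{1/d}
\end{equation}
with probability at least $1-n^{-\beta}$, provided $h_n\le1$.

\subsection{Polynomials with Many Small Values}

Divide $I=[-1,1]^d$ into $N^d$ equal closed cubes $I_\alpha$. The following is a standard consequence of the Remez inequality; see \cite{yomdin} for much finer statements.

\begin{lemma}\label{lem:zeros}
There are constants $N$ and $C$ with the following property. Let $P$ be a real polynomial of degree at most $\beta^2$. If at least $N^d/K$ of the cubes contain a point where $|P|\le\delta$, then $\sup_I|P|\le C\delta$.
\end{lemma}

\begin{proof}
Let $S=\sup_I|P|$. Equivalence of norms gives $\sup_I|\nabla P|\le CS$. Thus $|P|\le\delta+CS/N$ on a set of measure at least $|I|/K$. Theorem \ref{th:remez} gives $S\le C(\delta+S/N)$, with $C$ independent of $N$. Choose $N\ge2C$.
\end{proof}

This value of $N$ is fixed from now on.

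\section{Problem Formulation}

We first define the estimate and bound its error deterministically, in terms of two properties of the operators. We then verify those properties and prove matching lower bounds.

\subsection{Visibility and Regularity}

For an operator $A$ and any $x\in\RR^D$, define
\[
W(x):=\left\{\frac{y-x}{|y-x|}\ :\ y\in M,\ y\ne x\right\},\qquad
\kappa_A(x):=\inf_{w\in W(x)}|Aw| .
\]
We call $M$ \emph{$\kappa$-visible}, where $0<\kappa\le1$, if
\begin{equation}\label{eq:vis}
\max_{1\le g\le G}\kappa_{A_g}(x)\ge\kappa\qquad\text{for all }x\in\Omega\setminus M .
\end{equation}
The maximizing operator may depend on $x$. None of the operators has to be injective on $M$.

For a chart $\phi$, let $\mathcal T_t(s)$ be the Taylor polynomial of degree $\beta-1$ of $s\mapsto\phi(t+s)$. We call the operators \emph{$L$-regular at scale $h$}, where $L\ge1$, if for every $g$, every chart, and all $t,t+s\in U_3$,
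\begin{equation}\label{eq:reg}
|A_g\partial^j\phi(t)|\le L\quad(1\le|j|<\beta),\qquad
|A_g(\phi(t+s)-\mathcal T_t(s))|\le L(|s|^\beta+h^\beta).
\end{equation}
By Taylor's theorem, this holds at every scale with $L=1+C\max_g\|A_g\|$.

\subsection{A Data-Driven Estimate}

Fix a tolerance $\varepsilon>0$. We say that view $g$ \emph{supports} a point $z\in\RR^m$ if there is a polynomial map $F:I\to\RR^m$ of degree less than $\beta$, and for each $\alpha$ a point $s_\alpha\in I_\alpha$ and an observation $Y_\alpha$ made with $A_g$, such that
\begin{equation}\label{eq:test}
F(0)=z,\qquad |F(s_\alpha)-Y_\alpha|\le\varepsilon,\qquad |Y_\alpha-z|\le\varepsilon^{1/\beta}.
\end{equation}
An observation may be used more than once. The estimate is
\[
\widehat M:=\{x\in\Omega\ :\ \text{view $g$ supports $A_gx$ for every $g$}\}.
\]
If this set is empty, we return $\Omega$. The error is therefore always at most $2$, and the bounds below are trivial unless $h_n$ is small.

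The next theorem also allows bounded adversarial noise. It makes no probabilistic assumption on the points $X_i\in M$.

\begin{theorem}\label{th:det}
There are constants $h_0,C_1,C_2$ such that the following holds. Suppose that $M$ is $\kappa$-visible, the sample has fill distance at most $h\le h_0$, the operators are $L$-regular at scale $h$, and $|Y_i-A_{g_i}X_i|\le\sigma\le1$ for all $i$. Set $\varepsilon=C_1((Lh)^\beta+\sigma)$. Then
\[
M\subset\widehat M\qquad\text{and}\qquad d_H(\widehat M,M)\le(2L/\kappa)^{C_2}\,\varepsilon .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: points of $M$ are accepted.} Let $x=\phi(t)$ with $t\in U_1$, and fix $g$. Take $h_0=1/(N\sqrt d)$. Each cube $t+NhI_\alpha$ lies in $U_2$ and contains a ball of radius $h$. It therefore contains a parameter $t+Nhs_\alpha$ whose image was observed with $A_g$. Call that observation $Y_\alpha$, and put $F(s)=A_g\mathcal T_t(Nhs)$. By \eqref{eq:reg},
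\[
|F(s_\alpha)-Y_\alpha|\le CLh^\beta+\sigma,\qquad |Y_\alpha-A_gx|\le CLh+\sigma .
\]
This gives \eqref{eq:test} when $C_1\ge1$ is large enough.

\emph{Step 2: selection of a sheet.} Let $x\in\widehat M\setminus M$. Put $\Lambda=2L/\kappa\ge2$ and $\rho=\varepsilon^{1/\beta}$. We may assume $\rho\le\Lambda^{-C_3}$ for a constant $C_3$ as large as we wish, since otherwise $\dist(x,M)\le2\le\Lambda^{\beta C_3+1}\varepsilon$. Note that $\sigma\le\varepsilon$ and $h^\beta\le\varepsilon\le\rho$.

Choose $A=A_g$ with $\kappa_A(x)\ge\kappa$, let $z=Ax$, and take $F,s_\alpha,Y_\alpha$ as in \eqref{eq:test}. The signal $X_\alpha$ behind $Y_\alpha$ satisfies
\[
|AX_\alpha-z|\le2\rho,\qquad |AX_\alpha-F(s_\alpha)|\le2\varepsilon .
\]
By (M1), there are one chart $\phi$ and a set $\mathcal A$ of at least $N^d/K$ indices such that $X_\alpha=\phi(t_\alpha)$ with $t_\alpha\in U_1$ for all $\alpha\in\mathcal A$.

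Let $t_0$ minimize $|A\phi(t)-z|$ over $U_3$, and put $z_0=A\phi(t_0)$. Then $|z-z_0|\le2\rho$. Since $\kappa_A(x)\ge\kappa$, both $\phi(t_0)$ and the $X_\alpha$ lie within $2\rho/\kappa$ of $x$, and
\begin{equation}\label{eq:gap}
|z-z_0|\ge\kappa\dist(x,M)>0 .
\end{equation}
By (M2), $|t_\alpha-t_0|\le4b\rho/\kappa\le1$ for $\alpha\in\mathcal A$. Thus $t_0\in U_2$ is an interior minimizer, and $z-z_0$ is orthogonal to the range of the Jacobian $J:=A\phi'(t_0)$.

\emph{Step 3: the selected sheet is nonsingular in this view.} Let $|s|=r\le1$. Visibility, (M2) and \eqref{eq:reg} give
\begin{align*}
|Js|&\ge|A(\phi(t_0+s)-x)|-|z-z_0|-CL(r^2+\varepsilon)\\
&\ge\kappa r/b-4\rho-CL(r^2+\varepsilon).
\end{align*}
Take $r=c\kappa/L$ with $c$ small, and then $C_3$ large. The right side is at least $\kappa r/(2b)$. Hence $J$ is injective, and its pseudoinverse satisfies $\|J^+\|\le2b/\kappa$ and $J^+(z-z_0)=0$.

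\emph{Step 4: an approximate equation for the sheet.} Put
\[
a=\frac{z-z_0}{|z-z_0|},\qquad E(s)=A\mathcal T_{t_0}(s)-z_0,\qquad H(s)=J^+E(s).
\]
The polynomial map $H:\RR^d\to\RR^d$ equals $s$ plus terms of degree at least two. For $j=1,\dots,\beta-1$, define $Q_j$ recursively as the homogeneous part of degree $j$ of
\[
\langle a,E(s)\rangle-\sum_{i<j}Q_i(H(s)),
\]
and let $Q=\sum_jQ_j$. Then $\langle a,E(s)\rangle-Q(H(s))$ has no terms of degree less than $\beta$. The coefficients of $H$ and $\langle a,E\rangle$ are at most $\Lambda^C$, and the recursion involves a bounded number of additions and multiplications. All resulting coefficients are therefore at most $\Lambda^C$. Define
\[
q(y):=\langle a,y-z_0\rangle-Q(J^+(y-z_0)),\qquad y\in\RR^m .
\]
This polynomial has degree less than $\beta$, is $\Lambda^C$-Lipschitz on the unit ball about $z_0$, and satisfies
\[
q(z)=|z-z_0|,\qquad |q(A\mathcal T_{t_0}(s))|\le\Lambda^C|s|^\beta\quad(|s|\le1).
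\]

\emph{Step 5: pullback to the patch.} Let $\alpha\in\mathcal A$. We have $|t_\alpha-t_0|^\beta\le\Lambda^C\varepsilon$. By \eqref{eq:reg}, the point $F(s_\alpha)$ is within $\Lambda^C\varepsilon$ of $A\mathcal T_{t_0}(t_\alpha-t_0)$, and both points lie in the unit ball about $z_0$. Consequently $|q(F(s_\alpha))|\le\Lambda^C\varepsilon$. The polynomial $q\circ F$ has degree at most $\beta^2$, so Lemma \ref{lem:zeros} yields
\[
|z-z_0|=q(F(0))\le\Lambda^C\varepsilon .
\]
Together with \eqref{eq:gap}, this proves the theorem.
\end{proof}

The estimate does not use $\kappa$. From now on $\sigma=0$ and $h=h_n$.

\subsection{Rates of Convergence}

A $d$-dimensional set of directions typically misses a subspace of codimension $d+1$. The next two lemmas make this quantitative, uniformly as $x$ approaches $M$.

We use the following observation twice. Given $x$ and a chart $\phi$, let $t$ minimize $|\phi(t)-x|$ over $U_1$, and put $u=x-\phi(t)$. For $s\in U_1$, the vector $w=\phi(s)-x$ satisfies
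\begin{equation}\label{eq:near}
|w|\ge|u|,\qquad |w|\ge\tfrac12|\phi(s)-\phi(t)|\ge|s-t|/(2b).
\end{equation}

\begin{lemma}\label{lem:cover}
For every $x\in\RR^D$ and $0<\eta\le1/2$, the set $W(x)$ has an $\eta$-net with at most $C\eta^{-d}\log(1/\eta)$ points.
\end{lemma}

\begin{proof}
It suffices to find a $C\eta$-net of this size for one chart. Split $U_1$ into the region $|s-t|\le|u|$ and the dyadic shells about $t$ outside it. On a region of outer radius $r$, \eqref{eq:near} gives $|w|\ge cr$. An $\eta r$-net of that region has $C\eta^{-d}$ points and produces a $C\eta$-net of its directions.

If $|u|/\eta\le|s-t|\le\eta$, then $w=\phi'(t)(s-t)+O(\eta|s-t|)$. All these directions lie within $C\eta$ of the unit sphere of the range of $\phi'(t)$, so $C\eta^{-d}$ points cover them together. Only $C\log(1/\eta)$ regions remain.
\end{proof}

\begin{lemma}\label{lem:small}
There is a constant $\kappa_0\in(0,1]$ such that, for $m\ge d+1$, every $x\in\RR^D$, and a Gaussian operator $A$,
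\[
\PP\{\kappa_A(x)<\kappa_0\}\le e^{-6Km}.
\]
\end{lemma}

\begin{proof}
Let $\eta$ be small, put $\ell=\log(1/\eta)$, and let
\[
V=\{w-w':w,w'\in W(x),\ |w-w'|\le\eta\}.
\]
By Lemma \ref{lem:cover} and Theorem \ref{th:prob}(a), the Gaussian width of $V$ is at most $C\eta\sqrt\ell$. By Theorem \ref{th:prob}(b), we have $\sup_{v\in V}|Av|\le C_4\eta\sqrt\ell$ except with probability $\eta^m$.

On that event, $\kappa_A(x)<C_4\eta\sqrt\ell$ forces $|Aw|\le2C_4\eta\sqrt\ell$ at some point of the net in Lemma \ref{lem:cover}. Theorem \ref{th:prob}(c) and the inequality $d\le md/(d+1)$ give
\[
\PP\{\kappa_A(x)<C_4\eta\sqrt\ell\}
\le\eta^m+C\eta^{-d}\ell\,(C\eta\sqrt\ell)^m
\le\big(C\eta^{1/(d+1)}\ell^{3/2}\big)^m .
\]
Take $\eta$ to be a sufficiently small constant.
\end{proof}

\begin{theorem}\label{th:gauss}
There is a constant $C_0$ such that the following holds. Let $d+1\le m\le D$, $Gm\ge C_0D$ and $n\ge G$, and let the $A_g$ be independent Gaussian operators. For every $(M,\mu)\in\MM$, with probability at least $1-2e^{-Gm/2}-2/n$,
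\[
d_H(\widehat M,M)\le C\,\min\{G,\log n\}^{C}\left(\frac{G\log n}{n}\right)^{\beta/d}.
\]
Here $\widehat M$ uses $L=C\sqrt{\min\{G,\log n\}}$. For $G=\lceil C_0D/m\rceil$, the error is at most $C(\log n)^C(D/(nm))^{\beta/d}$.
\end{theorem}

\begin{proof}
Apply Theorem \ref{th:prob}(b) to the stacked operators and the unit sphere. Except with probability $e^{-Gm/2}$,
\begin{equation}\label{eq:stack}
\sum_g|A_g\xi|^2\le9G|\xi|^2\qquad\text{for all }\xi\in\RR^D .
\end{equation}
We work on this event, on which $\|A_g\|\le3\sqrt G$. By Theorem \ref{th:det} and \eqref{eq:fill}, it suffices to establish regularity with the stated $L$, and visibility with a constant $\kappa$.

\emph{Regularity.} The value $L=C\sqrt G$ follows from the norm bound. For the other value, consider the vectors
\[
\partial^j\phi(t)\quad(1\le|j|<\beta),\qquad
\frac{\phi(t+s)-\mathcal T_t(s)}{|s|^\beta+h_n^\beta}.
\]
They are bounded by $C$, and they are $n^C$-Lipschitz functions of at most $2d$ variables. Since $G\le n$, they have a $G^{-1/2}$-net of size $n^C$. Theorem \ref{th:prob}(b) for single vectors and a union bound give $|A_gv|\le C\sqrt{\log n}$ for all $g$ and all $v$ in the net, except with probability $1/n$. The norm bound extends this to all the vectors above.

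\emph{A finite set of viewpoints.} Let $\eta_0$ be a small constant, chosen below, and put $\eta=\eta_0/\sqrt G$. Take an $\eta$-net $\mathcal N$ of $U_1$. Take also a set $\mathcal U\subset\RR^D$ such that every $v$ with $\eta^2\le|v|\le2$ is within $\eta_0|v|$ of $\mathcal U$. Using dyadic shells, we can arrange $|\mathcal U|\le(C/\eta_0)^D\log(2/\eta)$. Consider the viewpoints
\[
x'=\phi_k(t')+u',\qquad 1\le k\le K,\quad t'\in\mathcal N,\quad u'\in\mathcal U .
\]
Once $\eta_0$ is fixed, there are at most $C^DG^C$ of them.

For one viewpoint, Lemma \ref{lem:small} shows that at least $G/(3K)$ operators have $\kappa_{A_g}(x')<\kappa_0$ with probability at most $2^Ge^{-2Gm}\le e^{-Gm}$. If $C_0$ is large, then except with probability $e^{-Gm/2}$ this happens at no viewpoint.

\emph{Passage to all points.} Let $x\in\Omega\setminus M$, fix a chart $\phi$, and take $t,u$ as in \eqref{eq:near}. Put $\lambda=\max\{1,\eta^2/|u|\}$. Choose a viewpoint $x'=\phi(t')+u'$ such that $|t'-t|\le\eta$ and $\xi:=\lambda u-u'$ has norm at most $\eta_0\lambda|u|$. Given $s\in U_1$, define
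\[
\gamma=\min\big\{\lambda,\max\{1,\eta/|s-t|\}\big\},\qquad s'=t'+\gamma(s-t)\in U_2,
\]
with $\gamma=\lambda$ if $s=t$. Put $w=\phi(s)-x$ and $w'=\phi(s')-x'$. Then $w'=\gamma w+e+\xi$, where
\[
e=\big[\phi(s')-\phi(t')-\gamma(\phi(s)-\phi(t))\big]-(\lambda-\gamma)u .
\]

The bracket has norm at most $C\eta\gamma|s-t|$, because $\phi'$ is Lipschitz. Indeed, for $\gamma=1$ the two parameter segments differ by a translation of length at most $\eta$, and for $\gamma>1$ both lie within $2\eta$ of $t$. The last term is nonzero only when $\gamma<\lambda$. In that case $\lambda|u|=\eta^2$ and $\gamma|s-t|\ge\eta$, so it obeys the same bound. Using \eqref{eq:near}, we obtain
\[
|e|\le C\eta\gamma|w|,\qquad \lambda|u|\le C\gamma|w|,\qquad |\xi|\le C\eta_0\gamma|w| .
\]
In particular $|w'|\ge\gamma|w|/2$ when $\eta_0$ is small.

Discard the operators with $\kappa_{A_g}(x')<\kappa_0$, and those with $|A_g\xi|^2>27K|\xi|^2$. Neither condition depends on $s$. By the preceding paragraph on viewpoints and by \eqref{eq:stack}, at most $2G/(3K)$ operators are discarded. Each remaining one satisfies
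\[
\gamma|A_gw|\ge\kappa_0|w'|-3\sqrt G\,|e|-\sqrt{27K}\,|\xi|
\ge(\kappa_0/2-C\eta_0)\gamma|w| .
\]
Fix $\eta_0$ so that the factor in parentheses is at least $\kappa_0/4$. After doing this for all $K$ charts, at least $G/3$ operators remain. Any of them has $\kappa_{A_g}(x)\ge\kappa_0/4$, which proves visibility.
\end{proof}

The exceptional operators in Theorem \ref{th:gauss} depend on $M$. If constants may depend on $D$, one deterministic family serves the entire class.

\begin{theorem}\label{th:fixed}
For every $d+1\le m\le D$, there is a finite family of operators with $m$ rows such that
\[
\sup_{(M,\mu)\in\MM}\EE\,d_H(\widehat M,M)\le C_D\left(\frac{\log n}{n}\right)^{\beta/d}
\qquad\text{for all }n\ge2 .
\]
For complete samples, the same bound holds with a constant independent of $D$.
\end{theorem}

\begin{proof}
A Gaussian operator has $\EE\|A\|^2\le D$. By Markov's inequality and Lemma \ref{lem:small}, for every $M$ and $x$ there is an $A$ with $\|A\|\le2\sqrt D$ and $\kappa_A(x)\ge\kappa_0$. The map $A\mapsto\kappa_A(x)$ is $1$-Lipschitz. A $\kappa_0/2$-net of the ball $\{\|A\|\le2\sqrt D\}$ therefore makes every $M$ in the class $\kappa_0/2$-visible. Apply Theorem \ref{th:det} and \eqref{eq:fill}. The exceptional event contributes at most $2n^{-\beta}$. For complete samples, $G=1$, $A_1$ is the identity, $\kappa=1$ and $L=C$.
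\end{proof}

\subsection{Lower Bounds}

Fix a smooth embedded $d$-sphere $M_0\subset\RR^{d+1}\subset\RR^D$ that lies in $\frac12\Omega$ and contains a flat disc centered at the origin. Let $T$ be the subspace spanned by the disc, and let $\mu_0$ be the uniform distribution on $M_0$. We assume that $K$ and $b$ exceed suitable constants depending on $d$ and $\beta$. Then $\MM$ contains the image of $(M_0,\mu_0)$ under $\mathrm{id}+f$ whenever $f:M_0\to\RR^D$ is supported in the inner half of the disc and has sufficiently small $C^\beta$ norm.

\begin{theorem}\label{th:lower}
Let $1\le m\le D$, and let $\widetilde M$ be any estimator.
\begin{itemize}
\item[(a)] Let the operators be arbitrary, possibly random and different for each sample, but independent of the signals. For some $(M,\mu)\in\MM$, with probability at least $1/12$,
\[
d_H(\widetilde M,M)\ge c\min\left\{1,\left(\frac{D/m+\log n}{n}\right)^{\beta/d}\right\}.
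\]
\item[(b)] Let $A_1,\dots,A_G$ be fixed, with $G(m-d)<D-d$. There is $c_A>0$ such that, for all large $n$ and some $(M,\mu)\in\MM$, with probability at least $1/4$,
\[
d_H(\widetilde M,M)\ge c_A\,n^{-\beta/(d+2\beta-2)} .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Let $\chi$ be a smooth function on $T$, supported in the open unit ball, with $\chi(0)>0$ and small $C^\beta$ norm. For small $r$ and a unit vector $v\perp T$, let $M_v$ be the image of $M_0$ under the perturbation $f(s)=r^\beta\chi(s/r)v$ of the disc. Generate the signals by applying $\mathrm{id}+f$ to latent points drawn from $\mu_0$. The perturbed discs are graphs with slope at most one, so comparison at the center gives
\[
d_H(M_v,M_{v'})\ge cr^\beta|v-v'|,\qquad d_H(M_v,M_0)\ge cr^\beta .
\]

(a) Draw $v$ uniformly from the unit sphere of $T^\perp$, and take $r^d=c\min\{1,D/(nm)\}$. Since $D-d\ge D/(d+1)$, Markov's inequality shows that with probability at least $1/2$ at most $(D-d)/(2m)$ latent points fall in the support of $f$. Condition on the operators and on latent points with this property.

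Project onto $T^\perp$ all rows of the operators applied to those points. They span a subspace $S$ of dimension at most $(D-d)/2$. Let $v'$ be the reflection of $v$ in $S$. The involution $v\mapsto v'$ preserves both the law of $v$ and all observations. Also $\EE|v-v'|^2\ge2$ and $|v-v'|\le2$, so $|v-v'|\ge1$ with probability at least $1/3$. For at least one member of each such pair, the estimator errs by $cr^\beta$. The overall probability is at least $\frac12\cdot\frac13\cdot\frac12=\frac1{12}$, and some fixed $v$ attains this value.

For the logarithmic term, take $r^d=c\log n/n$. Place at least $cr^{-d}$ translates of the bump on disjoint balls, each of mass at most $\log n/(2n)$, and give them independent random signs. For large $n$, each ball is empty with probability at least $n^{-2/3}$. These events are pairwise negatively correlated, so Chebyshev's inequality shows that some ball is empty with probability tending to one. Reversing the sign on the first empty ball preserves the prior and the observations, and it moves the manifold by $cr^\beta$. The same pairing argument applies. For bounded $n$, the logarithmic term is absorbed by $D/m$. Taking the larger of the two bounds proves (a).

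(b) After a generic rotation of $M_0$, the space $A_gT$ has dimension $\min\{d,\operatorname{rank}A_g\}$ for every $g$. The subspace $\{v:A_gv\in A_gT\}$ contains $T$ and has codimension at most $\max\{m-d,0\}$. The intersection of these $G$ subspaces thus contains a unit vector $v\perp T$. Choose $w_g\in T$ with $A_gw_g=A_gv$.

For small $r$, the map $\Psi_g(s)=s+r^\beta\chi(s/r)w_g$ is a diffeomorphism of the disc, and we extend it by the identity to $M_0$. We have $A_g(\mathrm{id}+f)=A_g\Psi_g$. The image of $\mu_0$ under $\Psi_g$ has density $1+O(r^{\beta-1})$ with respect to $\mu_0$ on the ball of radius $r$, and density $1$ elsewhere. The squared Hellinger distance between the laws of one observation under $M_0$ and $M_v$ is therefore $O(r^{d+2\beta-2})$, with a constant depending on the operators. Take $r$ to be a small multiple of $n^{-1/(d+2\beta-2)}$ and apply Theorem \ref{th:lecam}.
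\end{proof}

Part (a) matches Theorem \ref{th:gauss} up to logarithms, and Theorem \ref{th:fixed} up to constants. Part (b) shows that Theorem \ref{th:fixed} fails for every finite family when $m\le d$.

\section{Examples}\label{sec:examples}

We now return to Examples \ref{ex:cs} and \ref{ex:mc}, with operators that are prescribed. In this section $(M,\mu)\in\MM$, and $M$ is a closed \emph{embedded} $C^\beta$ submanifold of the interior of $\Omega$, with tangent spaces $T_p$. We say that $M$ is \emph{learned at the complete-data rate} if, with probability at least $1-n^{-\beta}$ for all large $n$,
\begin{equation}\label{eq:rate}
M\subset\widehat M,\qquad d_H(\widehat M,M)\le\delta_n:=C_*(\log n/n)^{\beta/d}.
\end{equation}
The constant $C_*$ may depend on $M$ and the operators. By Theorem \ref{th:det} and \eqref{eq:fill}, this holds whenever $M$ is $\kappa$-visible for some $\kappa>0$.

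\begin{lemma}\label{lem:compact}
The manifold $M$ is $\kappa$-visible for some $\kappa>0$ if the following conditions hold.
\begin{itemize}
\item[(V1)] For every $x\notin M$, some $g$ has $A_gx\notin A_gM$.
\item[(V2)] For every $p\in M$ and every unit vector $v\perp T_p$, there is a $g$ such that $A_g$ is injective on $T_p\oplus\RR v$ and $A_gy\ne A_gp$ for all $y\in M\setminus\{p\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that visibility fails for every $\kappa$. Passing to a subsequence, we find $x_j\in\Omega\setminus M$ with $x_j\to x$, and for each $g$ points $y_{g,j}\to y_g$ in $M$, such that the direction of $y_{g,j}-x_j$ converges to a unit vector $w_g\in\ker A_g$. Then $A_gy_g=A_gx$ for all $g$, so $x\in M$ by (V1).

Let $p_j$ be a nearest point of $M$ to $x_j$. We may assume that the direction of $x_j-p_j$ converges to a unit vector $v\perp T_x$. Choose $g$ from (V2) for $(x,v)$. Then $y_g=x$. Since $M$ is embedded and $C^1$, the vector $y_{g,j}-p_j$ lies within $o(|y_{g,j}-p_j|)$ of $T_x$. Moreover, $|x_j-p_j|$ and $|y_{g,j}-p_j|$ are both at most $2|y_{g,j}-x_j|$. Hence $w_g\in T_x\oplus\RR v$, which contradicts injectivity.
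\end{proof}

Both conditions will be verified by counting dimensions.

\begin{lemma}\label{lem:null}
Let $\mathcal Z$ be a second countable $C^1$ manifold. Let $E_z:\RR^l\to\RR^k$ be surjective affine maps with $C^1$ dependence on $z\in\mathcal Z$. If $\dim\mathcal Z<k$, then for almost every $\theta\in\RR^l$ there is no $z$ with $E_z(\theta)=0$.
\end{lemma}

\begin{proof}
By the implicit function theorem, the solutions $(z,\theta)$ form a $C^1$ manifold of dimension $l+\dim\mathcal Z-k<l$. Its projection to $\RR^l$ is a null set.
\end{proof}

\subsection{Example: Generic Sensing Matrices}

\begin{theorem}\label{th:generic}
If $G(m-d)>D$, then for almost every $(A_1,\dots,A_G)$ the manifold $M$ is learned at the complete-data rate.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:null} with $\theta=(A_1,\dots,A_G)$. A failure of (V1) consists of $x\notin M$ and $y_1,\dots,y_G\in M$ with $A_g(x-y_g)=0$. These are $Gm$ independent linear equations for $\theta$, indexed by $D+Gd<Gm$ parameters. This is the count of \cite{tcd23}.

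A failure of (V2) starts from a point $(p,v)$ of the unit normal bundle, which is a $C^1$ manifold of dimension $D-1$. For each $g$, the kernel of $A_g$ contains either a vector $y_g-p$ with $y_g\in M\setminus\{p\}$, or a unit vector of $T_p\oplus\RR v$. Each alternative adds $d$ parameters. For each of the $2^G$ choices of alternatives, there are again $Gm$ independent equations, and only $D-1+Gd$ parameters. Lemma \ref{lem:compact} completes the proof.
\end{proof}

The conclusion is locally uniform in $M$. Suppose that a diffeomorphism $\Phi$ of $\RR^D$ preserves $\Omega$, and that $\Phi-\mathrm{id}$ is $\eta$-Lipschitz with $\eta$ small. Then \eqref{eq:vis} holds for $\Phi(M)$ with constant $(\kappa-\eta\max_g\|A_g\|)/(1+\eta)$. For almost every family of operators, the proof of Theorem \ref{th:lower}(b) needs no rotation and uses only perturbations of $M_0$ of this kind. The sufficient condition $G(m-d)>D$ and the necessary condition $G(m-d)\ge D-d$ therefore concern the same locally uniform property.

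\subsection{Example: Missing Coordinates}

For a set $S\subset\{1,\dots,D\}$, let $A_S$ select the coordinates in $S$. We use all $G=\binom D{d+1}$ masks with $|S|=d+1$. Since the operators are now fixed, genericity is placed on the manifold. For a polynomial map $\theta:\RR^D\to\RR^D$ of degree at most $G+1$, let $(M_\theta,\mu_\theta)$ be the image of $(M,\mu)$ under $\mathrm{id}+\theta$. For small $\theta$, this is again an embedded manifold in $\Omega$, and it belongs to the class with $2b$ in place of $b$.

The masks share rows, so their equations are no longer independent. The next lemma supplies the correct count.

\begin{lemma}\label{lem:comb}
Let $D\ge d+3$. Let $R_1,\dots,R_r$ be proper subsets of $\{1,\dots,D\}$, each with at least $d+1$ elements, such that every set of size $d+1$ lies in one of them. Then $\sum_a(|R_a|-d)>D$.
\end{lemma}

\begin{proof}
We first prove by induction that the sum is at least $D$, allowing also $d=0$. For $d=0$, the sets cover all $D$ elements. For $d\ge1$, choose $i\notin R_1$ and delete $i$ from the sets that contain it. The resulting sets satisfy the hypotheses for $(D-1,d-1)$, and their summands are unchanged. Hence
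\[
\sum_a(|R_a|-d)\ge(D-1)+(|R_1|-d)\ge D .
\]
Now let $d\ge1$. If some set has at least $d+2$ elements, take it as $R_1$ to get strict inequality. Otherwise every set of size $d+1$ occurs, and the sum is at least $\binom D{d+1}\ge\binom D2>D$.
\end{proof}

\begin{theorem}\label{th:mask}
Let $D\ge d+3$, and let each sample reveal $d+1$ uniformly chosen coordinates. For almost every sufficiently small $\theta$, the manifold $M_\theta$ is learned at the complete-data rate.
\end{theorem}

\begin{proof}
We parametrize $M_\theta$ by $M$ and apply Lemma \ref{lem:null} to the coefficients of $\theta$, in local coordinates where necessary. By Hermite interpolation, the values of $\theta$ at up to $G+1$ distinct points, and its derivative at one of them, can be prescribed freely. This gives surjectivity for each of the finitely many systems below.

Suppose that (V1) fails at $x$. For each mask, choose a point of $M_\theta$ that agrees with $x$ on that mask. Let $y_1,\dots,y_r$ be the distinct points chosen, so $r\le G$. Let $R_a$ be the set of all coordinates on which $y_a$ agrees with $x$. Since $x\notin M_\theta$, these sets satisfy the hypotheses of Lemma \ref{lem:comb}. The agreements impose $\sum_a|R_a|>D+rd$ equations, while $(x,y_1,\dots,y_r)$ has $D+rd$ parameters. This excludes a failure of (V1) for almost every $\theta$.

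Suppose that (V2) fails at $(p,v)$, and put $V=T_p\oplus\RR v$. Call a mask $S$ a \emph{base} if $A_S$ is injective on $V$. The coordinate functionals span the dual of $V$. Hence bases exist, and every set of coordinates that is linearly independent on $V$ extends to a base. For each base, choose a point of $M_\theta\setminus\{p\}$ that agrees with $p$ on it. Let $y_1,\dots,y_r$ be the distinct points chosen, so $1\le r\le G$.

For each $a$, choose a coordinate $i_a$ in which $y_a$ differs from $p$, and let $Z=\{i_1,\dots,i_r\}$. No base contains $Z$, because the point $y_a$ chosen for that base would agree with $p$ in coordinate $i_a$. The coordinates in $Z$ are therefore dependent on $V$. In particular, there is a unit vector $\zeta$ supported on $Z$ with $\zeta\perp T_p$.

The tuple $(p,y_1,\dots,y_r,\zeta)$ has at most $(r+1)d+r-1$ parameters. Each $y_a$ agrees with $p$ in $d+1$ coordinates, and $\zeta\perp T_p$ imposes $d$ further equations on the derivative of $\theta$. This makes $(r+1)d+r$ equations. Thus (V2) also holds for almost every $\theta$, and Lemma \ref{lem:compact} applies.
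\end{proof}

\subsection{Example: Reconstruction of Individual Signals}

Given a measurement $Ap$ of a point $p\in M$, let $\widehat p$ be any point of $\widehat M$ with $A\widehat p=Ap$. On the event \eqref{eq:rate}, such a point exists.

\begin{corollary}\label{cor:rec}
On the event \eqref{eq:rate}, simultaneously for all $A$ and $p\in M$ with $\kappa_A(p)>0$,
\[
|\widehat p-p|\le\big(1+\|A\|/\kappa_A(p)\big)\,\delta_n .
\]
For almost every $A$ with $m\ge d+1$ rows, the $L^q(\mu)$ reconstruction error is $O(\delta_n)$ for every $0<q<m-d$. In Theorem \ref{th:mask}, for almost every small $\theta$, we have $\kappa_{A_S}(p)>0$ for every mask and $\mu_\theta$-almost every $p$.
\end{corollary}

\begin{proof}
Choose $y\in M$ with $|y-\widehat p|\le\delta_n$. Then
\[
\kappa_A(p)|y-p|\le|A(y-p)|=|A(y-\widehat p)|\le\|A\|\delta_n ,
\]
which gives the first claim.

For a Gaussian operator, Lemma \ref{lem:cover} and Theorem \ref{th:prob}(c) give, uniformly in $p$,
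\[
\PP\{\kappa_A(p)\le\eta,\ \|A\|\le R\}\le C_{R,m}\,\eta^{m-d}\log(1/\eta).
\]
By Fubini's theorem, $\int\kappa_A^{-q}\,d\mu<\infty$ for almost every $A$ when $q<m-d$.

For a mask and a fixed point, $\kappa_{A_S}(p)=0$ means that $A_S$ annihilates a secant from $p$ or a unit tangent vector at $p$. Either event imposes $d+1$ equations on $\theta$ with at most $d$ parameters. Lemma \ref{lem:null} and Fubini's theorem give the last claim.
\end{proof}

\section{Conclusion}

A smooth $d$-dimensional manifold can be learned without a single complete sample. Once each sample supplies $d+1$ measurements, the minimax error is determined, up to logarithms, by the total number of scalar measurements divided by the ambient dimension. With $d$ or fewer measurements and finitely many operators, the exponent is strictly worse. The complete-data rate also holds for generic operators under the known identifiability condition, and for generic manifolds with missing coordinates.

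Some questions are not settled here. The range $D-d\le G(m-d)\le D$ lies between our necessary and sufficient conditions, and the constants in Section \ref{sec:examples} are not explicit. We treat bounded noise only, and manifolds without boundary. The results are statistical. Testing one point against \eqref{eq:test} reduces to polynomially many feasibility problems of bounded size, since $F$ may be taken in the affine span of $z$ and the chosen observations. We do not give an algorithm that finds the points of $\widehat M$ in time polynomial in $D$.

\section*{Appendix}

The proofs use the following published results.

\begin{theorem}[Remez inequality \cite{bg}]\label{th:remez}
Let $V\subset\RR^d$ be a convex body, let $E\subset V$ have positive measure, and let $P$ be a real polynomial of degree at most $k$. Then
\[
\sup_V|P|\le(4d|V|/|E|)^k\sup_E|P| .
\]
\end{theorem}

\begin{theorem}[Gaussian estimates; see \cite{vershynin,blm}]\label{th:prob}
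Let $V\subset\RR^D$ lie in the ball of radius $\eta$ about the origin. Let $\omega(V)=\EE\sup_{v\in V}\langle\Gamma,v\rangle$ be its Gaussian width, where $\Gamma$ is standard normal, and let $\mathcal N(V,r)$ be its covering number at radius $r$. Let $A$ be a Gaussian operator with $m$ rows.
\begin{itemize}
\item[(a)] (Dudley.) $\omega(V)\le C\int_0^{2\eta}\sqrt{\log\mathcal N(V,r)}\,dr$, with $C$ absolute.
\item[(b)] (Chevet--Gordon and concentration.) For $\tau>0$,
\[
\PP\Big\{\sup_{v\in V}|Av|>\eta+\omega(V)/\sqrt m+\eta\tau\Big\}\le e^{-m\tau^2/2}.
\]
\item[(c)] (Chernoff.) For a unit vector $w$ and $a>0$, $\PP\{|Aw|\le a\}\le(\sqrt e\,a)^m$.
\end{itemize}
\end{theorem}

\begin{theorem}[Le Cam; see \cite{tsybakov}, Chapter 2]\label{th:lecam}
Suppose that two parameters are at distance at least $2\delta$, and that their observation laws satisfy $\int(\sqrt{dP}-\sqrt{dP'})^2\le1/(4n)$. Under at least one of them, any estimator based on $n$ independent observations has error at least $\delta$ with probability at least $1/4$.
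\end{theorem}

\end{document}
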